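# Hellinger-UCB with square-root feedback: the optimal exploration constant is 1/π²

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of Hellinger-UCB bounds the number of pulls of a sub-optimal arm by $c\log(T)/B$, where $B=-\log(1-H^2)$ and $H$ is the Hellinger distance to the best arm. The Hellinger distance compares square roots of densities. We ask how small $c$ can be if a pull returns that square root itself, as one copy of a quantum state. For Poisson and Gaussian arms we prove that the optimal number of pulls is $(1+o(1))\log(T)/(\pi^2B)$ on every instance. The lower bound allows arbitrary joint measurements and unlimited memory, and a horizon-free variant of Hellinger-UCB attains it. The resulting regret is smaller than the Lai–Robbins bound for ordinary rewards by a factor between $\pi^2/4$ and $\pi^2/2$. The same constant $1/\pi^2$ is optimal for every regular one-parameter exponential family in the limit of small gaps, and for Bernoulli arms in the limit of small click-through rates.

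**Keywords:** Multi-armed bandit problem, Upper confidence bound, Hellinger distance, Quantum samples, Minimum-phase filter

## 1 Introduction

### 1.1 Stochastic multi-armed bandit problem and Hellinger-UCB

An agent repeatedly chooses one of $K$ arms with unknown means $\mu_1,\dots,\mu_K$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$ in $T$ rounds. The pseudo-regret is
$$\bar R_T=\sum_i\Delta_i\,\mathbb E[N_i(T)].$$
A policy is *consistent* if $\bar R_T=o(T^a)$ for every $a>0$ on every instance. Lai and Robbins [1] showed that, in an exponential family, consistency forces
$$\liminf_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\ge\frac1{KL(\mu_i,\mu^*)}\tag{1.1}$$
for every sub-optimal arm. KL-UCB attains this bound [2].

Hellinger balls give indices in closed form, a fact already used in UCBoost [3]. Yang, Wang and Mullhaupt [4] proposed Hellinger-UCB, whose index is the largest mean in the ball $H^2\le1-e^{-c\log(t)/N_i(t)}$ around the estimated distribution. Their Theorem 3.1 asserts, for every $c>1/4$, that
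$$\limsup_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\le\frac c{B_i},\qquad B_i=-\log\bigl(1-H^2(\mu_i,\mu^*)\bigr).\tag{1.2}$$

For Poisson or Bernoulli rewards, no policy satisfies (1.2) on all instances when $c<1/2$. Such a policy would be consistent, and $KL(\mu_i,\mu^*)/B_i\to2$ as $\mu_i\to0$, so (1.1) would fail. (Lemma B.2 of [4] replaces $H^2$ by $KL/4$, which is accurate only for nearby distributions.) With ordinary rewards, the difficulty of these problems is measured by $KL$ and not by $H$.

### 1.2 Square-root feedback

There is a form of feedback under which the Hellinger distances determine everything that can be learned. The square root $\varphi=\sqrt p$ of a density is a unit vector, and $1-H^2$ is the inner product of two such vectors. Suppose that a pull returns one copy of the pure quantum state $\varphi$. This is a quantum sample in the sense of Bshouty and Jackson [5], and we call it *square-root feedback*. One measurement turns the copy into an ordinary reward, but the agent may choose other measurements.

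We ask whether (1.2) is the true rate under this feedback, and for which $c$. For Poisson and Gaussian arms it is the true rate, with $c=1/\pi^2$. The threshold $1/4$ of [4] also has an exact meaning here. It is the best constant for Hellinger balls whose centre does not depend on the confidence level.

The closest bandit model is that of Ng [6], whose arms supply arbitrary finite-dimensional states. Ng finds the optimal constant for policies that measure one copy at a time. For policies with quantum memory, Ng proves a relative-entropy lower bound and leaves its attainability open. That argument gives no information in our model, because distinct pure states have infinite relative entropy.

In the stronger oracle model of Wan et al. [7], Liu, Li and Lui [8] determine the minimax regret up to constant factors. They obtain their logarithmic lower bound by testing a point against a whole interval of alternatives. Our lower bound uses the same principle, with a sharp harmonic-measure estimate in place of their Remez inequality.

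In quantum statistics, Hayashi [9] showed that the large deviations of strongly consistent estimators obey a Fisher-information bound, which corresponds to $c=1/4$, and that irregular estimators can exceed it at a point. Kumagai and Hayashi [10] found optimal tests for Gaussian states under group symmetries. Berta, Brandão and Hirche [11] expressed composite Stein exponents as regularized relative entropies. To our knowledge, the constant $\pi^2$ below has not appeared for either the bandit problem or the underlying test.

Our analytic tools are classical. The estimator uses outer functions [12], known in signal processing as minimum-phase filters [13]. The lower bound uses the Poisson inequality for subharmonic functions [14].

## 2 Setup and Notations

The arms belong to a non-degenerate exponential family with densities $\exp(\theta r-\psi(\theta))$ with respect to a measure $\nu$. We assume that the family is regular, meaning that its natural parameter space is open. We index it by a coordinate $x$, related to the mean by an increasing diffeomorphism. Write $P_x$ for the distribution, $\mu(x)$ for its mean and $\varphi_x\in L^2(\nu;\mathbb C)$ for the square root of its density. Arm $i$ has coordinate $x_i$, and $x^*=\max_ix_i$. Put
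$$B(x,x')=-\log\bigl(1-H^2(P_x,P_{x'})\bigr)=-\log\langle\varphi_x,\varphi_{x'}\rangle,\qquad B_i=B(x_i,x^*).$$

We use three standard facts.

* **(F1)** $B$ is continuous and increases when either argument moves away from the other. In the natural parameter, $B=\frac{\psi(\theta)+\psi(\theta')}2-\psi(\frac{\theta+\theta'}2)$.
* **(F2)** $2B\le KL$, by Jensen's inequality.
* **(F3)** Let $\tilde x_s$ be the coordinate of the mean of $s$ rewards from $P_x$. By Chernoff's bound, $\mathbb P\{\tilde x_s<x,\ s\,KL(\tilde x_s,x)\ge v\}\le e^{-v}$, and likewise for $\tilde x_s>x$.

An empirical mean at an endpoint of the range is identified with the point mass there. The three facts extend to this case.

**Policies.** A pull of arm $i$ costs $\Delta_i$ in pseudo-regret and adds one copy of $\varphi_{x_i}$ to the agent's memory. Between pulls the agent may apply any quantum operation to its memory. The next arm is a classical outcome of that operation. To *read* a copy is to measure the variable $r$, which gives an ordinary reward with law $P_{x_i}$.

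The proofs need only the following rules.

* A procedure that takes $n$ copies of $\varphi$ and accepts or rejects has acceptance probability $\langle\varphi^{\otimes n},M\varphi^{\otimes n}\rangle$, for an operator $0\le M\le1$ that does not depend on $\varphi$. Every such $M$ is allowed.
* The agent may map a state isometrically to some $h\in L^2(\mathbb R)$ and read it. The outcome has density $|h|^2$.

**Poisson and Gaussian arms.** Let $g(y)=(2/\pi)^{1/4}e^{-y^2}$ and $g_v=g(\cdot-v)$, so that $g^2$ is the $\mathcal N(0,1/4)$ density. For Gaussian arms with known variance $\sigma^2$, take $x=\mu/(2\sigma)$. After rescaling the rewards, $\varphi_x=g_x$. For Poisson arms take $x=\sqrt\mu$, so that $\varphi_x(r)=e^{-x^2/2}x^r/\sqrt{r!}$. In both cases the formula defines an entire vector-valued function $z\mapsto\varphi_z$, and
$$B(x,x')=\tfrac12(x-x')^2,\qquad\|\varphi_z\|^2=e^{2(\operatorname{Im}z)^2}.\tag{2.1}$$

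The Fourier transform is $\hat f(\xi)=(2\pi)^{-1/2}\int f(y)e^{\mathrm i\xi y}dy$. Thus $\hat g^2$ is the standard normal density. Inner products are linear in the second argument.

## 3 The Filtered Hellinger-UCB Algorithm

An upper confidence bound is valid as long as the *lower* tail of its estimator is small. With square-root feedback, that tail can be made much thinner while the bulk of the distribution stays almost unchanged.

### 3.1 Main algorithm

Consider Poisson or Gaussian arms. By (2.1), the vectors $\varphi_x^{\otimes n}$ have the same inner products as the vectors $g_{\sqrt nx}$. Hence one isometry maps each $\varphi_x^{\otimes n}$ to $g_{\sqrt nx}$. For $b\ge2$, define
$$\chi_b(\xi)=\frac1{4\pi}\left[(b^2-\xi^2)\log\left|\frac{\xi+b}{\xi-b}\right|+2b\xi\right].\tag{3.1}$$
Let $\mathcal U_b$ be the unitary operator that multiplies the Fourier transform by $\exp\{\mathrm i(\chi_b(\xi)-b\xi/\pi)\}$.

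The *filtered estimator* $\hat x$ applies the isometry, applies $\mathcal U_b$, reads the state and divides the outcome by $\sqrt n$. Since $\mathcal U_b$ commutes with translations,
$$\hat x=x+Z_b/\sqrt n,\qquad Z_b\text{ has density }|\mathcal U_bg|^2.$$
Lemma B.1 shows that $Z_b$ tends to $\mathcal N(0,1/4)$ as $b\to\infty$, and yet
$$\mathbb P\{Z_b<-b/\pi\}\le\delta_b:=b^3e^{-b^2/2}.\tag{3.2}$$
Therefore
$$u=\hat x+\frac b{\pi\sqrt n}=\sup\Bigl\{x':H^2(\hat x,x')\le1-e^{-cL/n}\Bigr\},\qquad c=\frac1{\pi^2},\quad L=\frac{b^2}2,\tag{3.3}$$
is an upper confidence bound with error probability at most $e^{-(1-o(1))L}$. Here $H^2$ is extended to all real coordinates by (2.1).

A measurement uses up its copies, so the algorithm works in epochs and combines bounds from fresh blocks. Put
$$W_k=\{j\in\mathbb N:\sqrt k<j\le k\},\qquad T_k=\Bigl\lceil\prod_{j\in W_k}\delta_j^{-1}\Bigr\rceil.$$
As a safeguard we also use the ordinary Hellinger-UCB index with $c=2$:
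$$V_i(t)=\sup\{x:B(\tilde x_{i,s},x)\le2\log(t)/s\}.$$
It is computed from the $s$ rewards of arm $i$ read so far in step 3 below, over all epochs. We set $V_i(t)=\infty$ when $s=0$.

> **Algorithm 1: Filtered Hellinger-UCB.** For $k=2,3,\dots$:
>
> 1. Pull each arm $k$ times and read the copies. Let $a_{i,k}$ be the coordinate of the mean of these rewards. Set $q_k=\max_ia_{i,k}-k^{-1/4}$.
> 2. For each arm $i$: if $q_k-a_{i,k}<1/k$, set $n_{i,k}=0$ and $u_{i,k}=\infty$. Otherwise pull the arm $n_{i,k}=\lceil k^2/(\pi^2(q_k-a_{i,k})^2)\rceil$ times, and compute $u_{i,k}$ from these copies by (3.3) with $b=k$.
> 3. For $T_k$ rounds, pull and read an arm that maximizes $U_i(t)=\min\{\max_{j\in W_k}u_{i,j},\ V_i(t)\}$.

### 3.2 Optimality of Filtered Hellinger-UCB

All statements in this section concern square-root feedback. We start with the lower bound, which also covers policies that know $T$.

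**Theorem 3.1.** Consider Poisson or Gaussian arms, a consistent policy and a sub-optimal arm $i$. For every $0<\gamma<1/(\pi^2B_i)$, we have $\mathbb P\{N_i(T)\le\gamma\log T\}\to0$. In particular,
$$\liminf_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\ge\frac1{\pi^2B_i}.$$

*Proof.* See Appendix A.1. ∎

**Theorem 3.2.** On every instance with Poisson or Gaussian arms, Algorithm 1 satisfies $\mathbb E[N_i(T)]/\log T\to1/(\pi^2B_i)$ for each sub-optimal arm. Hence
$$\lim_{T\to\infty}\frac{\bar R_T}{\log T}=\frac1{\pi^2}\sum_{i:\Delta_i>0}\frac{\Delta_i}{-\log(1-H^2(\mu_i,\mu^*))}.$$

*Proof.* See Appendix A.2. ∎

The constant is not special to these two families.

**Theorem 3.3.** Let $\mu_0$ be any mean in a regular exponential family, or let $\mu_0=0$ in the Bernoulli family. For every $\epsilon>0$ there is a neighbourhood $J$ of $\mu_0$ with the following properties.

1. Every consistent policy satisfies $\liminf\mathbb E[N_i(T)]/\log T\ge(1-\epsilon)/(\pi^2B_i)$ whenever $\mu_i<\mu^*$ both lie in $J$.
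2. One horizon-free policy has $\bar R_T=O(\log T)$ on every instance, and satisfies $\limsup\mathbb E[N_i(T)]/\log T\le(1+\epsilon)/(\pi^2B_i)$ whenever $\mu_i<\mu^*$ both lie in $J$.

*Proof.* See Appendix A.3. ∎

The centre of the ball (3.3) depends on the confidence level through $b$. Below $c=1/4$, this dependence cannot be avoided. A similar distinction is known in heavy-tailed mean estimation [15].

**Proposition 3.4.** Consider Poisson or Gaussian arms and a fixed $n\ge1$. Suppose that one real-valued estimator $\hat x$, based on $n$ copies, satisfies
$$\mathbb P_x\bigl\{\hat x+\sqrt{2cL/n}<x\bigr\}\le Ce^{-L}\quad\text{for all }x\text{ and all }L>0,$$
where $c,C>0$ are constants. Then $c\ge1/4$. The value $c=1/4$ is attained with $C=1$.

*Proof.* See Appendix A.4. ∎

## 4 Examples

### 4.1 Setting 1: Bernoulli rewards

Here $\varphi=(\sqrt{1-\mu},\sqrt\mu)$ is a single qubit. As $\mu^*\to0$, we have $B_i\sim\frac12(\sqrt{\mu^*}-\sqrt{\mu_i})^2$. By Theorem 3.3, the optimal coefficient of $\log T$ in $\mathbb E[N_i(T)]$ is then
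$$\frac{2+o(1)}{\pi^2(\sqrt{\mu^*}-\sqrt{\mu_i})^2},$$
uniformly in $0<\mu_i<\mu^*$. Small success rates are the setting of the Bernoulli experiment in [4].

### 4.2 Setting 2: Poisson rewards

Here $\varphi_x$ is a coherent pulse of light with known phase. Reading it is photon counting, and the estimator of Section 3.1 without the filter is homodyne detection.

With $w=\sqrt{\mu_i/\mu^*}<1$,
$$\frac{KL(\mu_i,\mu^*)}{B_i}=\frac{2(1-w^2+2w^2\log w)}{(1-w)^2}\in(2,4).$$
So Theorem 3.2 improves on (1.1) by a factor between $\pi^2/4$ and $\pi^2/2$. For Gaussian arms $KL=4B$, and the factor is exactly $\pi^2/4$.

The Poisson experiment in [4] has means $[0.03,0.03,0.04,0.04,0.05,0.05,0.1]$. The table evaluates the asymptotic formulas on this instance.

| Bound | Coefficient of $\log T$ in $\bar R_T$ |
|---|---|
| Optimum with ordinary rewards, (1.1) | 15.79 |
| Bound (1.2) with $c=1/4$ | 13.69 |
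| Optimum with square-root feedback, $c=1/\pi^2$ | 5.55 |

## 5 Conclusion

Under square-root feedback, the Hellinger-UCB bound with $c=1/\pi^2$ is the exact asymptotic cost of exploration for Poisson and Gaussian arms. For other families, including Bernoulli, we have determined the cost only in the limits of Theorem 3.3. Its value at a fixed gap remains open. We have also not determined the best constant for agents that measure each copy separately.

## Appendix A: Proofs of the Theorems

The proofs use three lemmas, which are stated and proved in Appendix B. Throughout, $d=x^*-x_i>0$.

### A.1 Proof of Theorem 3.1

Choose $\epsilon>0$ with $(1+\epsilon)\gamma\pi^2B_i<1$, and let $n=\lfloor\gamma\log T\rfloor$. Let $p_T(x)$ be the probability of $\{N_i(T)\le n\}$ when arm $i$ has coordinate $x$ and the other arms are unchanged.

This event defines a test on $n$ copies of $\varphi_x$. The test runs the policy, prepares the fixed states of the other arms itself, and rejects if the policy requests an $(n+1)$-th copy of arm $i$ within $T$ rounds. So there is an operator $0\le M\le1$ with
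$$p_T(x)=\|M^{1/2}\varphi_x^{\otimes n}\|^2.$$
Use this formula to define $p_T(z)$ for complex $z$. The logarithm of the norm of a holomorphic vector-valued function is subharmonic or identically $-\infty$, and this applies to $\log p_T$. By (2.1), $\log p_T(z)\le2n(\operatorname{Im}z)^2$.

Take $\zeta,\tau,\omega,E$ from Lemma B.2. Apply the Poisson inequality to $w\mapsto\log p_T(x_i+d\zeta(w))$ at $w=\mathrm i\tau$. Bounding the boundary values outside $E$ by $2nd^2(\operatorname{Im}\zeta)^2$ gives
$$\log p_T(x_i)\le(1+\epsilon)\frac{\pi^2d^2}2\,n\,\omega(E)+\int_E\log p_T\bigl(x_i+d\zeta(s)\bigr)\,\omega(ds).\tag{A.1}$$

For $s\in E$, the point $x=x_i+d\zeta(s)$ is real and exceeds $x^*$. On that instance arm $i$ is the only optimal arm, so the regret is at least $(\mu(x)-\mu^*)(T-n)p_T(x)$. Consistency gives
$$\limsup_{T\to\infty}\frac{\log p_T(x)}{\log T}\le-1.$$
The integrand in (A.1) is non-positive, so Fatou's lemma applies and no uniformity in $x$ is needed. Since $d^2/2=B_i$,
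$$\limsup_{T\to\infty}\frac{\log p_T(x_i)}{\log T}\le\omega(E)\bigl[(1+\epsilon)\gamma\pi^2B_i-1\bigr]<0.$$
Thus $p_T(x_i)\to0$. The bound on the expectation follows by letting $\gamma\uparrow1/(\pi^2B_i)$. ∎

### A.2 Proof of Theorem 3.2

We check the conditions of Lemma B.3. Condition (V) follows from (3.2), because step 2 uses fresh copies.

Let $G_k$ be the event that $|a_{j,k}-x_j|\le k^{-1/3}$ for all arms $j$. Since $KL$ is locally quadratic, (F3) gives $\mathbb P(G_k^c)=O(e^{-c'k^{1/3}})$ for some $c'>0$. On $G_k$,
$$q_k-a_{i,k}=d-k^{-1/4}+O(k^{-1/3}).\tag{A.2}$$
We always have $n_{i,k}\le k^4$. Therefore
$$\mathbb E[n_{i,k}]=(1+o(1))\frac{k^2}{\pi^2d^2}.$$

By Lemma B.1,
$$\mathbb P\{Z_k>\sqrt k\}\le2\int_{\sqrt k}^\infty g^2+2\|\mathcal U_kg-g\|^2=O(k^{-2}).$$
Suppose that $k$ is large, that $G_k$ holds, and that the noise $Z_k$ in the block of arm $i$ is at most $\sqrt k$. The choice of $n_{i,k}$ gives $k/(\pi\sqrt{n_{i,k}})\le q_k-a_{i,k}$. So by (A.2),
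$$u_{i,k}\le x_i+O(k^{-1/2})+(q_k-a_{i,k})=x^*-k^{-1/4}+O(k^{-1/3})<x^*.$$
The exceptional probabilities are summable, and the Borel–Cantelli lemma gives condition (S).

Lemma B.3 now yields
$$\mathbb E[N_i(T)]\le(1+o(1))\frac{\bar k^3}{3\pi^2d^2}+o(\log T)=(1+o(1))\frac{\log T}{\pi^2B_i}.$$
In particular, Algorithm 1 is consistent. Theorem 3.1 gives the reverse inequality. ∎

### A.3 Proof of Theorem 3.3

**Local geometry.** Let $x_0$ correspond to $\mu_0$. Choose the coordinate so that $\varphi_z$ is holomorphic near $x_0$, is a real unit vector for real $z$, and satisfies $\|\varphi'_{x_0}\|=1$. At an interior point, take $x=\theta\sqrt{\ddot\psi(\theta_0)}/2$. At the Bernoulli endpoint, take $\mu=\sin^2x$ and $\varphi_z=(\cos z,\sin z)$. As $x,x',z\to x_0$,
$$B(x,x')=(1+o(1))\tfrac12(x-x')^2,\qquad\log\|\varphi_z\|^2\le(2+o(1))(\operatorname{Im}z)^2.\tag{A.3}$$

The first relation follows from $\langle\varphi_x,\varphi_{x'}\rangle=1-\frac12\|\varphi_x-\varphi_{x'}\|^2$. For the second, analytic continuation gives $\int\varphi_z^2\,d\nu=1$, and so $\|\varphi_z\|^2=1+2\|\operatorname{Im}\varphi_z\|^2$. Moreover,
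$$\|\operatorname{Im}\varphi_z\|\le\|\varphi_z-\varphi_{\operatorname{Re}z}\|\le(1+o(1))|\operatorname{Im}z|.$$

We identify $J$ with the open interval of its admissible coordinates. It suffices to prove both parts for small $\epsilon$ with $O(\epsilon)$ in place of $\epsilon$.

**Part 1.** Fix $\zeta$ from Lemma B.2. It is bounded, so the whole image of $x_i+d\zeta$ approaches $x_0$ as $J$ shrinks. In particular, the points $x_i+d\zeta(s)$ with $s\in E$ are admissible coordinates above $x^*$. By (A.3), for small $J$ inequality (A.1) holds with $d^2/2$ replaced by $(1+\epsilon)B_i$. The rest of Appendix A.1 is unchanged.

**Part 2: a test in the Gaussian model.** Let $\epsilon<1/4$ and $D=(1+\epsilon)b/\pi$. Let $\Pi$ be the orthogonal projection for the event that the reading after $\mathcal U_b$ is less than $\epsilon b/\pi$. Put $f_0=\Pi g$. By Lemma B.1, $\langle f_0,g\rangle\to1$ as $b\to\infty$, and
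$$|\langle f_0,g_v\rangle|^2\le\|\Pi g_v\|^2\le\delta_b\quad\text{for }v\ge D.$$
Fix $b$ so large that $|\langle f_0,g\rangle|^2>1-\epsilon$ and
$$2(2\delta_b)^{1-2\epsilon}\le e^{-(1-3\epsilon)b^2/2}.\tag{A.4}$$

The vectors $g_v$ with $0\le v\le1$ span a dense subspace. Indeed, a vector orthogonal to them is orthogonal to all translates of $g$ by analyticity, and $\hat g$ has no zeros. So there are a finite sum $f=\sum_j\alpha_jg_{v_j}$ with $v_j\in[0,1]$ and a number $\eta>0$ such that
$$\|f\|<1,\qquad\inf_{|v|\le\eta}|\langle f,g_v\rangle|^2>1-\epsilon,\qquad\sup_{v\ge D}|\langle f,g_v\rangle|^2<2\delta_b.\tag{A.5}$$

**Transfer to the family.** For $a<q$ in $J$, set
$$m=\lceil D^2/(q-a)^2\rceil,\qquad F=\sum_j\alpha_j\varphi_{a+v_j/\sqrt m}^{\otimes m}.$$
As $J$ shrinks, $m\to\infty$ and
$$\langle\varphi_{a+v_j/\sqrt m},\varphi_{a+v/\sqrt m}\rangle^m\to e^{-(v-v_j)^2/2}=\langle g_{v_j},g_v\rangle.$$
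By (A.3), the convergence is uniform in $a$, $q$ and bounded $v$. By (F1), both sides decrease as $v$ moves away from $v_j$, so it is uniform over all admissible $v$.

For small $J$, (A.5) therefore gives $\|F\|\le1$, and $M=\langle F,\cdot\rangle F$ is a test on $m$ copies. It accepts with probability at least $1-\epsilon$ when $\sqrt m|x-a|\le\eta$. It accepts with probability at most $2\delta_b$ for every $x\ge q$, including $x$ outside $J$.

**The policy.** Replace step 2 of Algorithm 1 by the following rule. If $a_{i,k},q_k\in J$ and $q_k-a_{i,k}\ge1/k$, run the test with $(a,q)=(a_{i,k},q_k)$ on
$$R_k=\bigl\lceil k^2/((1-3\epsilon)b^2)\bigr\rceil$$
fresh blocks. Set $u_{i,k}=q_k$ if at least $(1-2\epsilon)R_k$ blocks accept. In all other cases set $u_{i,k}=\infty$.

The event $u_{i,k}<x_i$ requires $x_i>q_k$. By a union bound and (A.4), its conditional probability is at most
$$2^{R_k}(2\delta_b)^{(1-2\epsilon)R_k}\le e^{-k^2/2}\le\delta_k.$$
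So (V) holds on every instance.

Now let $i$ be sub-optimal, and let $G_k$ be as in Appendix A.2. We always have $n_{i,k}=O(k^4)$. On $G_k$ with $k$ large, (A.2) gives $m\le D^2/d^2+2$ whenever the test is run. Hence
$$\mathbb E[n_{i,k}]\le(1+o(1))\,\frac{k^2}{\pi^2d^2}\cdot\frac{(1+\epsilon)^2}{1-3\epsilon}\Bigl(1+\frac{2d^2}{D^2}\Bigr).\tag{A.6}$$
By Lemma B.3, the regret is $O(\log T)$ on every instance.

Finally, suppose that $x_i,x^*\in J$. On $G_k$ with $k$ large, the test is run, $q_k<x^*$, and $\sqrt m|x_i-a_{i,k}|\le\eta$. By Hoeffding's inequality, $u_{i,k}=q_k$ except with conditional probability at most $e^{-2\epsilon^2R_k}$. So (S) holds by the Borel–Cantelli lemma. For small $J$, Lemma B.3 together with (A.3) and (A.6) gives
$$\limsup_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\le\frac{1+O(\epsilon)}{\pi^2B_i}.\qquad∎$$

### A.4 Proof of Proposition 3.4

Without the filter, the estimator of Section 3.1 has law $\mathcal N(x,1/(4n))$. This gives $c=1/4$ with $C=1$.

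The converse is a one-sided form of Hardy's uncertainty principle. Fix a coordinate $x_1$ and a real number $y$ with $\mathbb P_{x_1}\{\hat x<y\}>0$. Let $M$ be the operator of the event $\{\hat x<y\}$. The entire function $A(z)=\langle M\varphi_{x_1}^{\otimes n},\varphi_z^{\otimes n}\rangle$ satisfies $A(x_1)>0$ and $|A(z)|\le e^{n(\operatorname{Im}z)^2}$. For large real $x$, the hypothesis gives
$$|A(x)|^2\le\mathbb P_x\{\hat x<y\}\le Ce^{-n(x-y)^2/(2c)}.$$

Suppose that $c<1/4$, and choose $\lambda$ with $n<\lambda<n/(4c)$. The function $w\mapsto A(\sqrt w)e^{\lambda w}$ is holomorphic and of exponential type in the upper half-plane, and continuous up to the boundary. It is $O(e^{-\eta|w|})$ on the real axis for some $\eta>0$. By Carlson's theorem [16, §5.8], every function with these properties vanishes identically. This contradicts $A(x_1)>0$. ∎

## Appendix B: Supporting Lemmas

We use the Plemelj formula. The Cauchy integral of a compactly supported Lipschitz function is holomorphic in the upper half-plane, continuous up to the real axis and $O(1/|z|)$ at infinity. Its boundary values follow from
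$$\frac1{t-\xi-\mathrm i0}=\mathrm{p.v.}\,\frac1{t-\xi}+\mathrm i\pi\,\delta(t-\xi).$$

**Lemma B.1.** For $b\ge2$, the function $h=\mathcal U_bg$ satisfies
$$\int_{-\infty}^{-b/\pi}|h|^2\le b^3e^{-b^2/2},\qquad\|h-g\|^2\le\frac2{b^2}.$$

*Proof.* Let $\ell(t)=\frac14(b^2-t^2)_+$ and
$$\Lambda(z)=\frac1{\mathrm i\pi}\int\frac{\ell(t)}{t-z}\,dt,\qquad\operatorname{Im}z>0.$$
The identity $\frac{b^2-t^2}{\xi-t}=\frac{b^2-\xi^2}{\xi-t}+\xi+t$ shows that
$$\frac1\pi\,\mathrm{p.v.}\!\int\frac{\ell(t)}{\xi-t}\,dt=\chi_b(\xi).\tag{B.1}$$
So $\Lambda$ has boundary values $\ell+\mathrm i\chi_b$. The function $e^\Lambda-1$ is bounded and $O(1/|z|)$, and thus lies in the Hardy space of the upper half-plane. By the Paley–Wiener theorem, $\hat g(b)(e^\Lambda-1)$ is the Fourier transform of an $L^2$ function supported on $[0,\infty)$.

The Fourier transform of $h(\cdot-b/\pi)$ is $e^{\mathrm i\chi_b}\hat g$. By Plancherel's theorem,
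$$\int_{-\infty}^{-b/\pi}|h|^2\le\|Q\|^2,\qquad Q=e^{\mathrm i\chi_b}\hat g-\hat g(b)(e^\Lambda-1).$$
On $[-b,b]$ we have $\hat g=\hat g(b)e^\ell$, and so $Q=\hat g(b)$. Outside this interval, $|Q|\le\hat g+\hat g(b)\min(2,|\chi_b|)$.

Since $\int\ell=b^3/3$, formula (B.1) gives $|\chi_b(\xi)|\le b^3/(3\pi(|\xi|-b))$ for $|\xi|>b$. This and the Gaussian tail bound give
$$\int_{|\xi|>b}\min(2,|\chi_b|)^2\le\frac{8b^3}{3\pi},\qquad\int_{|\xi|>b}\hat g^2\le\frac2b\,\hat g(b)^2.$$
For $b\ge2$ it follows that
$$\|Q\|^2\le\frac{e^{-b^2/2}}{\sqrt{2\pi}}\left[2b+\Bigl(\sqrt{2/b}+\sqrt{8b^3/(3\pi)}\Bigr)^2\right]\le\frac{2.2\,b^3}{\sqrt{2\pi}}\,e^{-b^2/2}.$$
This proves the first claim.

For $|\xi|\le b$, expanding (3.1) gives
$$\chi_b(\xi)-\frac{b\xi}\pi=-\frac{b^2}\pi\sum_{j\ge1}\frac{(\xi/b)^{2j+1}}{4j^2-1},$$
which is at most $|\xi|^3/(2\pi b)$ in absolute value. For $\xi>b$, formula (B.1) gives $0<\chi_b(\xi)\le\chi_b(b)=b^2/(2\pi)$. Since $\chi_b$ is odd, we obtain $|\chi_b(\xi)-b\xi/\pi|\le|\xi|^3/(\pi b)$ for all $\xi$. Therefore
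$$\|h-g\|^2\le\frac1{\pi^2b^2}\int\xi^6\hat g(\xi)^2d\xi=\frac{15}{\pi^2b^2}\le\frac2{b^2}.\qquad∎$$

**Lemma B.2.** Let $E=\{s\in\mathbb R:|s|\ge1\}$. For every $\epsilon>0$ there are $\tau>0$ and a bounded holomorphic function $\zeta$ on the upper half-plane, continuous up to the boundary and at infinity, with the following properties.

1. $\zeta(\mathrm i\tau)=0$.
2. $\zeta$ is real and greater than $1$ on $E$.
3. For the harmonic measure $\omega(ds)=\frac{\tau\,ds}{\pi(s^2+\tau^2)}$ at $\mathrm i\tau$,
$$\int2(\operatorname{Im}\zeta)^2d\omega\le(1+\epsilon)\frac{\pi^2}2\,\omega(E).$$

*Proof.* Choose a smooth even probability density $\rho$, compactly supported in $(-1,1)$, with $\int\rho^2<(1+\epsilon)/2$. Such a density is obtained by smoothing the uniform one. Put
$$f(w)=1+\int\frac{t\rho(t)}{w-t}\,dt=\int\frac{w^2}{w^2-t^2}\,\rho(t)\,dt.$$
The first expression shows that $f$ has the required continuity and that $\operatorname{Im}f(s)=-\pi s\rho(s)$ for real $s$. The second shows that $f>1$ on $E$, that $0<f(\mathrm i\tau)<1$, and that $f(\mathrm i\tau)\to0$ as $\tau\to0$.

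Let $\zeta=(f-f(\mathrm i\tau))/(1-f(\mathrm i\tau))$. Properties 1 and 2 hold. We also have
$$\int2(\operatorname{Im}\zeta)^2d\omega\le\frac{2\pi\tau\int\rho^2}{(1-f(\mathrm i\tau))^2},\qquad\omega(E)=\frac2\pi\arctan\tau.$$
As $\tau\to0$, the ratio of the two right-hand sides tends to $\pi^2\int\rho^2<(1+\epsilon)\pi^2/2$. So property 3 holds for small $\tau$. ∎

**Lemma B.3.** Consider any regular family. In Algorithm 1, let step 2 be any procedure that uses $n_{i,k}<\infty$ fresh pulls of arm $i$ and returns $u_{i,k}$. Assume that

* **(V)** $\mathbb P\{u_{j,k}<x_j\mid\text{earlier epochs}\}\le\delta_k$ for every arm $j$ and every $k$.

Let $\bar k=\min\{k:T_k\ge T\}$. Then $\bar k^3\sim6\log T$, and every sub-optimal arm $i$ satisfies
$$\mathbb E[N_i(T)]\le\sum_{k\le\bar k}\mathbb E[n_{i,k}]+O(\log T).$$
The remainder is $o(\log T)$ if, in addition,

* **(S)** almost surely, $u_{i,k}<x^*$ for all large $k$.

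*Proof.* We have $\log T_k\sim\sum_{j\in W_k}j^2/2\sim k^3/6$, which gives the estimate of $\bar k$. The first $T$ rounds lie in the epochs $k\le\bar k$. Step 1 costs $O(\bar k^2)=o(\log T)$ pulls, and step 2 costs at most the displayed sum.

Fix an optimal arm, denoted by $*$. If arm $i$ is pulled at round $t$ in step 3 of epoch $k$, then one of three events occurs:

* (a) $u_{*,j}<x^*$ for all $j\in W_k$;
* (b) $V_*(t)<x^*$;
* (c) $\max_{j\in W_k}u_{i,j}\ge x^*$ and $V_i(t)\ge x^*$.

By (V), event (a) has probability at most $\min(1,\prod_{j\in W_k}\delta_j)$. By the choice of $T_k$, it accounts for at most $2$ expected pulls per epoch, and $O(\bar k)$ in total.

Event (b) implies that $\tilde x_{*,s}<x^*$ and $sB(\tilde x_{*,s},x^*)>2\log t$ for some $s\le t$. By (F2) and (F3), this has probability at most $t\cdot t^{-4}$. It accounts for $O(1)$ expected pulls.

Let $C(T)$ count the pulls of type (c) up to round $T$, and fix $x'\in(x_i,x^*)$. If $V_i(t)\ge x^*$ and $\tilde x_{i,s}\le x'$, then (F1) gives $sB(x',x^*)\le2\log T$. Each value of $s$ occurs for at most one pull, so
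$$C(T)\le1+\frac{2\log T}{B(x',x^*)}+\#\{s\ge1:\tilde x_{i,s}>x'\}.\tag{B.2}$$
The last term has finite expectation by (F3). Hence $\mathbb E[C(T)]=O(\log T)$.

Under (S), event (c) almost surely occurs in only finitely many epochs, because $\min W_k\to\infty$. Then $C(T)/\log T\to0$ almost surely. By (B.2) and dominated convergence, $\mathbb E[C(T)]=o(\log T)$. ∎
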